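# Learning Gradient Ascent without Learning the Gradient: A $d^{2/3}$ Exponent for Offline Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers run gradient ascent on a surrogate fitted to past experiments, hoping to reproduce gradient ascent on the unknown target. Existing guarantees assume that the surrogate's gradients are accurate. We ask how much data the imitation itself requires. We consider concave Lipschitz targets, with data and starting point drawn uniformly from a known isotropic convex body in $\mathbb R^d$, and searches whose total step budget is a distance $r\ge1$. At any fixed relative accuracy, and for searches with at least a corresponding constant number of steps, we show that $\exp\big((rd)^{2/3}\operatorname{polylog}d\big)$ function values suffice to reproduce the projected gradient ascent trajectory in mean square. The exponent is optimal on the cube for $240\le r\le\sqrt d$ and small constant accuracy. With $\exp\big(c(rd)^{2/3}\big)$ samples, no method matches even the final objective value, and this holds for smooth targets and observed gradients. By contrast, estimating the gradient field over the same class on the cube takes $\exp(\Omega(d))$ samples. The trajectory can therefore be learned long before the field that generates it. The upper bound rests on an inequality limiting how far a contraction with small displacement can compress a convex body. Our estimator is not computationally efficient.

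## 1. Introduction

In many design problems, new experiments are unavailable and decisions must rest on an archive of old ones. A common method fits a surrogate to the archive and improves an existing design by following the surrogate's gradient.

Hoang et al. (2024) proposed a natural benchmark for this method: the design that the same search would have reached on the true target. They bounded the resulting *performance gap* by the largest gradient error of the surrogate, and introduced the MATCH-OPT loss to reduce that error. Qian et al. (2026) later showed, for convex problems, that gradient accuracy along the search is enough to obtain optimization guarantees.

Both results assume accurate gradients, and neither says when the data can deliver them. This leaves two questions. *First*, how many offline samples are needed to close the performance gap? *Second*, must the gradient field be learned in order to close it?

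Standard results point in opposite directions. On the cube, the values of a Lipschitz function can be learned to fixed accuracy from polynomially many samples (Bizeul & Klartag, 2025a). Globally optimizing a concave function from samples takes exponentially many (Balkanski & Singer, 2017). We show that imitating gradient ascent lies strictly between the two.

**Contributions.** All results concern uniform data and a uniform starting point in an isotropic convex body. The distance that the search is allowed to travel is denoted by $r$.

**1.** For concave Lipschitz targets and $r\ge 1$, we prove that $\exp\big((rd)^{2/3}\operatorname{polylog}d\big)$ samples suffice on every such body, at fixed accuracy and with sufficiently many steps. We prove a matching lower bound on the cube. For small fixed accuracy and $\max\{240,\log^{3/2}d\}\le r\le\sqrt d$, the sample complexity on the cube is $\exp\big(\Theta((rd)^{2/3})\big)$ (Section 3).

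**2.** The upper bound is attained by a concave surrogate that matches value differences between *distributions* of designs. It needs no smoothness, and its sample size does not grow with the number of steps at fixed $r$ (Section 4).

**3.** We show that gradient accuracy cannot explain this result. On the cube, $e^{cd}$ samples do not suffice to estimate the gradient, and a surrogate with zero MATCH-OPT loss can still have a constant relative gap. Without concavity, closing the gap also takes exponentially many samples (Section 5).

## 2. Background and Problem Setup

**Offline Black-box Optimization.** Let $d\ge3$, and let $K\subset\mathbb R^d$ be a known convex body with uniform distribution $P$. We assume that $K$ is *isotropic*, meaning that $P$ has mean zero and identity covariance. The main example is the cube $Q=[-\sqrt3,\sqrt3]^d$.

Let $\mathcal G_\ell$ be the class of concave $\ell$-Lipschitz functions on $\mathbb R^d$. For an unknown target $g\in\mathcal G_\ell$, the dataset consists of independent points $X_1,\dots,X_n\sim P$ and values $z_i=g(X_i)$. A function is *$\mu$-smooth* if its gradient is $\mu$-Lipschitz.

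**Gradient-based Search Procedure.** The search starts at a fresh point $X\sim P$ and takes $m$ projected steps of size $\lambda$:
$$
x_g^0=X,\qquad x_g^{k+1}=\Pi_K\big(x_g^k+\lambda\nabla g(x_g^k)\big).
$$
At nondifferentiable points, $\nabla g$ denotes any measurable choice of supergradient. We write
$$
T=m\lambda,\qquad r=T\ell .
$$
The search travels a distance at most $r$ and changes the target by at most $\ell r$. We measure errors relative to these two scales.

**Notation.** We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The vector $Z$ is standard Gaussian and independent of $X$. The letters $c,C$ denote positive absolute constants.

The two questions now read as follows.

**Q1.** How large must $n$ be for an offline procedure to match $g(x_g^m)$ up to $\varepsilon\ell r$?

**Q2.** What should a surrogate $\hat g$ match so that $x_{\hat g}^k$ follows $x_g^k$?

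## 3. Theoretical Analysis

This section answers Q1.

**Performance Gap.** An *offline procedure* is any randomized rule that maps the dataset and the start $X$ to a design $\hat x\in\mathbb R^d$. Surrogate-guided search is the special case $\hat x=x^m_{\hat g}$.

**Definition 3.1.** The expected performance gap of a procedure is $\mathbb E|g(x_g^m)-g(\hat x)|$. Let $n^*(\varepsilon)$ be the least $n$ for which some procedure has expected gap at most $\varepsilon\ell r$ for every $g\in\mathcal G_\ell$.

The design space enters through the entropy that it gains under Gaussian noise. With $\mathsf H$ denoting differential entropy, set
$$
s(\sigma)=\mathsf H(X+\sigma Z)-\mathsf H(X),\qquad
\kappa=\kappa_K(r)=1+\inf_{\sigma>0}\Big\{s(\sigma)+\frac{r^2}{\sigma^2}\Big\}.
$$

**Theorem 3.2 (Offline imitation of gradient ascent).** *Let $K$ be isotropic, $r\ge1$, $\varepsilon\in(0,1)$ and $m\ge200/\varepsilon^2$. Suppose that*
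$$
\log n\ \ge\ C\varepsilon^{-4}\kappa\Big(1+\frac{\log^3d}{r^2}\Big)+C\log\frac d\varepsilon. \tag{1}
$$
*For every $g\in\mathcal G_\ell$, Algorithm 1 returns a surrogate $\hat g\in\mathcal G_\ell$ with*
$$
\max_{k\le m}\ \mathbb E\,|x^k_g-x^k_{\hat g}|^2\le\varepsilon^2r^2 .
$$
*In particular, its expected performance gap is at most $\varepsilon\ell r$. Moreover,*
$$
\kappa_K(r)\le C(rd\log d)^{2/3}\ \text{ for every isotropic }K,\qquad \kappa_Q(r)\le3(rd)^{2/3}. \tag{2}
$$

The proof is in Appendices A and B. At fixed $\varepsilon$, the sample size is subexponential whenever $r=o(\sqrt d/\log d)$.

**Theorem 3.3 (Matching lower bound).** *Let $K=Q$, $240\le r\le\sqrt d$, $m\ge2400$ and*
$$
n\le\tfrac14\exp\big((rd)^{2/3}/400\big).
$$
*For every offline procedure there is a $(2400/T)$-smooth target $g\in\mathcal G_\ell$ with*
$$
\mathbb E\big[g(x^m_g)-g(\hat x)\big]\ge \ell r/2400 .
$$
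*This remains true if the dataset also contains the gradients $\nabla g(X_i)$.*

The proof is in Appendix C. The theorem includes the regime $\lambda=1/m$ with constant $\ell$ and $\mu$ considered by Hoang et al. Combining the two theorems gives the following.

**Corollary 3.4 (Sample complexity on the cube).** *Let $K=Q$, $\varepsilon<1/2400$, $m\ge200/\varepsilon^2$ and $240\le r\le\sqrt d$. Then*
$$
c\,(rd)^{2/3}\ \le\ \log n^*(\varepsilon)\ \le\ C\varepsilon^{-4}(rd)^{2/3}\Big(1+\frac{\log^3d}{r^2}\Big).
$$

If the aim is only to do at least as well as the true search on average, the logarithmic factor disappears and no surrogate is needed.

**Corollary 3.5 (Best observed design).** *Let $K$ be isotropic, $r\ge1$, $\varepsilon\in(0,1)$ and $m\ge200/\varepsilon^2$. If $\log n\ge C\varepsilon^{-4}\kappa+C\log(d/\varepsilon)$, then every $g\in\mathcal G_\ell$ satisfies*
$$
\mathbb E\max_i z_i\ge\mathbb E\,g(x^m_g)-\varepsilon\ell r.
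$$

Theorem 3.3 is also one-sided. In the range of Corollary 3.4 and at fixed $\varepsilon$, returning the best data point is therefore minimax optimal for this one-sided goal, up to a constant factor in $\log n$.

**Remark.** The exponent comes from a boundary layer. A typical point of the cube has about $d\eta$ coordinates within $\eta$ of a face. Moving them out of that layer costs a distance of about $\sqrt{d\eta^3}$, and lands in a region of probability $e^{-\Theta(d\eta)}$. Setting $d\eta^3=r^2$ gives $d\eta=(rd)^{2/3}$. Theorem 3.2 says that no isotropic body and no concave target is substantially harder than this example.

## 4. Algorithm: PROBE-MATCH

This section answers Q2. Set $L=\lceil200/\varepsilon^2\rceil$. A *probe* is a map $\Psi:K\to K$ such that, for all $x,y\in K$,
$$
2^{-L}|x-y|\le|\Psi(x)-\Psi(y)|\le|x-y|,\qquad|\Psi(x)-x|\le r .
$$
Let $\mathcal M$ be the set of probes. The first lemma shows that a concave surrogate only needs to predict the *average* improvement produced by each probe.

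**Lemma 4.1 (Value differences control trajectories).** *Let $g,\hat g\in\mathcal G_\ell$, $h=g-\hat g$ and $m\ge L$. Put*
$$
\Delta=\sup_{\Psi\in\mathcal M}\big|\mathbb Eh(\Psi(X))-\mathbb Eh(X)\big|.
$$
*Then $\mathbb E|x_g^k-x_{\hat g}^k|^2\le12T\Delta+72r^2/L$ for all $k\le m$.*

Two obstacles remain. A probe may move the data distribution into a region that the dataset never visits, and there are infinitely many probes. One inequality controls both.

**Lemma 4.2 (Compression inequality).** *If $\Psi:K\to\mathbb R^d$ is Lipschitz and $|\Psi(x)-x|\le r$ on $K$, then*
$$
d-\mathbb E\|D\Psi(X)\|_F^2\le4\kappa .
$$
*If $\Psi$ is also $1$-Lipschitz, then $\mathbb E\|D\Psi(X)-I\|_F^2\le16\kappa$.*

Thus, at a typical point, a probe differs appreciably from the identity in only $O(\kappa)$ of the $d$ directions. This bounds both its volume distortion and its complexity.

**Lemma 4.3 (Coverage).** *Let $W=\exp(8L^2\kappa)$. For each probe $\Psi$ there is a measurable map $\tilde\Psi:K\to K$ such that $\mathbb E|\tilde\Psi(X)-\Psi(X)|\le r/L$ and $\tilde\Psi(X)$ has a density $w_\Psi\le W+1$ with respect to $P$.*

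**Lemma 4.4 (Number of probes).** *There are probes $\Psi_1,\dots,\Psi_N$ such that every probe is within $r/L$ of one of them in $L^2(P)$, and*
$$
\log\log (3N)\le CL^2\kappa\,\frac{\log^3d}{r^2}+C\log(dL).
$$

> **Algorithm 1: PROBE-MATCH**
>
> **Input:** the dataset, $K$, $\ell$, $r$ and $\varepsilon$.
>
> 1. Take the probes of Lemma 4.4 and their densities $w_j=w_{\Psi_j}$. Define $a_j(f)=\int(w_j-1)f\,dP$.
> 2. Estimate $a_j(g)$ from value differences:
> $$\hat a_j=\frac1{n-1}\sum_{i=2}^n\big(w_j(X_i)-1\big)(z_i-z_1).$$
> 3. Fix a finite subset of $\{f\in\mathcal G_\ell:f(0)=0\}$ that approximates this class uniformly on $K$ within $\ell r/L$.
> 4. **Return** a member $\hat g$ of this subset that minimizes $\max_j|a_j(\hat g)-\hat a_j|$.

The finite subset in Step 3 exists by the Arzelà–Ascoli theorem. Like MATCH-OPT, the algorithm fits differences of values. However, it integrates the surrogate over the whole design space, so the surrogate is also constrained away from the data points.

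**Complexity Analysis.** The probes and weights do not depend on the data. Our bound on their number is doubly exponential, but only its logarithm enters the sample size. We make no claim of computational efficiency.

## 5. Hard Instances for Gradient Matching

The next theorem shows that Theorem 3.2 cannot be obtained by estimating gradients or by minimizing an arbitrary empirical loss to zero. It also shows that concavity cannot be dropped.

**Theorem 5.1 (Exponential barriers).** *Let $K=Q$, $d\ge C$ and $n\le e^{cd}$.*

**(a) Uniform gradient error.** *Let $\mu\ge2\ell/\sqrt d$. For every estimator $\hat v$ of the gradient field, some $\mu$-smooth $g\in\mathcal G_\ell$ has $\sup_Q|\hat v-\nabla g|\ge\ell/2$ with probability at least $1/4$.*

**(b) Gradient error at a typical point.** *Let $\mu\ge8\ell\sqrt d$. For every estimator $\hat v$, some $\mu$-smooth $g\in\mathcal G_\ell$ has $|\hat v(X)-\nabla g(X)|\ge\ell/2$ with probability at least $1/4$.*

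**(c) Zero training loss.** *Let $1\le r\le\sqrt d/20$. There are a linear target $g\in\mathcal G_\ell$ and a data-dependent surrogate $\hat g\in\mathcal G_\ell$ that agree on a neighborhood of the convex hull of the data, but have expected performance gap at least $\ell r/3$.*

**(d) Nonconcave targets.** *Let $1\le r\le\sqrt d$ and $m\ge C$. Every offline procedure has expected gap at least $c\ell r$ on some $\ell$-Lipschitz, $(C/T)$-smooth target, not necessarily concave.*

The proof is in Appendix D. By (a), the quantity in the bound of Hoang et al. cannot be made small with subexponentially many samples. By (b), the gradient at the very first iterate can be unlearnable even when the trajectory is learnable. In (c), both terms of the MATCH-OPT loss vanish, because they only involve segments between data points. This concerns what the loss certifies, and does not say which minimizer a particular neural training procedure selects.

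## 6. Related Work

Earlier work falls into two groups.

**Guarantees for Offline Optimization.** Hoang et al. (2024) introduced the performance gap and the use of value differences to train surrogates. Qian et al. (2026) require gradient accuracy only at the iterates. Balkanski & Singer (2017) proved exponential lower bounds for global convex optimization from samples. Rosenfeld et al. (2018) instead compete with sampled designs. We know of no earlier subexponential bound for imitating gradient ascent over all concave Lipschitz targets.

Our lower bound hides one function behind another by taking a maximum. This device is standard in oracle lower bounds, as in the wall construction of Bubeck et al. (2019).

**Learning and Geometry in High Dimension.** Low-degree Hermite approximation and random-polytope lower bounds follow Klivans et al. (2008). Bizeul & Klartag (2025a) study regression and metric entropy of Lipschitz functions under log-concave measures. Those results concern prediction under the data distribution, whereas the search here can reach a region of probability $\exp(-\Theta((rd)^{2/3}))$.

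Polyanskiy & Wu (2016) bound entropy differences by Wasserstein distance for regular densities. Lemma 4.2 plays a related role for uniform measures, whose densities jump at the boundary.

Several tools are borrowed. Lemma 4.1 adapts the classical contraction argument for convex gradient flows (Brezis, 1973). Step 4 of the algorithm is a minimum-distance estimate in the style of Yatracos (1985). The transport map in Lemma 4.4 is that of Kim & Milman (2012), and controlling such a map through stochastic localization follows Mikulincer & Shenfeld (2024). We claim no novelty for that transport step.

## 7. Conclusion

For concave Lipschitz targets and uniform data on an isotropic convex body, gradient ascent from a typical start can be imitated at fixed accuracy with $\exp\big((rd)^{2/3}\operatorname{polylog}d\big)$ samples, provided that $r\ge1$ and the search takes enough steps. The cube shows that the exponent cannot be improved. For $r=o(\sqrt d/\log d)$, this is exponentially less data than the gradient field requires. It is enough for a concave surrogate to predict the average effect of contractions of the design space.

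## A. Proof of Theorem 3.2

We use four known facts about an isotropic convex body $K$.

- **(F1)** $K$ lies in the centered ball of radius $R=d+1$ (Kannan et al., 1995).
- **(F2)** The law $N(y,\sigma^2I)$ conditioned on $K$ satisfies $\operatorname{Var}f\le\sigma^2\mathbb E|\nabla f|^2$ for Lipschitz $f$ (Brascamp & Lieb, 1976).
- **(F3)** For $0<t\le1/(C\log^2d)$, the matrix $\operatorname{Cov}(X\mid\sqrt tX+Z)$ has operator norm at least $2$ with probability at most $e^{-1/(Ct)}$ (Klartag & Lehec, 2024, Theorem 61).
- **(F4)** The gauge $\|y\|_K=\inf\{t>0:y\in tK\}$ satisfies $\mathbb E\|Z\|_K\le C\log d$ (Bizeul & Klartag, 2025b, Theorem 1.5 and inequality (10)).

### A.1 Proof of Lemma 4.1

Call a Lipschitz curve $x:[0,T]\to K$ an *$e$-ascent curve for $g$* if, for almost every $t$ and all $y\in K$,
$$
\langle x'(t),x(t)-y\rangle\le g(x(t))-g(y)+e .
$$
Suppose that $x$ is an $e$-ascent curve for $g$, that $y$ is an $\hat e$-ascent curve for $\hat g$, and that $x(0)=y(0)$. Adding their inequalities and integrating gives
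$$
|x(t)-y(t)|^2\le2\int_0^t\big[h(x(u))-h(y(u))\big]\,du+2T(e+\hat e). \tag{3}
$$

*The search is an ascent curve.* Consider a step $x^+=\Pi_K(x+\lambda p)$ with $p=\nabla g(x)$. Put $v=(x^+-x)/\lambda$, so that $|v|\le\ell$. The projection inequality and concavity give, for $y\in K$,
$$
\langle v,x^+-y\rangle\le\langle p,x^+-y\rangle\le g(x)-g(y)+\lambda\ell^2 .
$$
At a point $\bar x$ of the segment $[x,x^+]$, we have $\langle v,\bar x-y\rangle\le\langle v,x^+-y\rangle$ and $g(x)\le g(\bar x)+\lambda\ell^2$. Hence the linear interpolation of the iterates is a $2\lambda\ell^2$-ascent curve.

*An ascent curve made of probes.* Put $\tau=2T/L$ and define
$$
J(x)=\arg\max_{y\in K}\Big\{g(y)-\frac{|y-x|^2}{2\tau}\Big\},\qquad v(x)=\frac{J(x)-x}{\tau}.
$$
The proximal map $J$ is monotone and $1$-Lipschitz. Its optimality condition is
$$
\langle v(x),J(x)-y\rangle\le g(J(x))-g(y)\qquad(y\in K).
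$$
Taking $y=x\in K$ shows that $|v(x)|\le\ell$.

Divide $[0,T]$ into $L$ stages of length $\tau/2$. In a stage that starts at $x$, move with constant velocity $v(x)$. Let $\Psi_t^g(x^0)$ be the position at time $t$ when the motion starts from $x^0$. Each stage stays on the segment $[x,J(x)]$, so the preceding argument shows that this is a $\tau\ell^2$-ascent curve.

Each full or partial stage applies a map $(1-\theta)\,\mathrm{id}+\theta J$ with $0\le\theta\le1/2$. This map sends $K$ into $K$ and is $1$-Lipschitz. By monotonicity of $J$, it shrinks distances by a factor of at most two. The total displacement is at most $r$. Therefore $\Psi_t^g\in\mathcal M$ for every $t\le T$.

Apply (3) to the two curves for the same function, so that $h=0$. Since $m\ge L$,
$$
|x_g^k-\Psi^g_{k\lambda}(X)|^2\le\frac{4r^2}m+\frac{4r^2}L\le\frac{8r^2}L. \tag{4}
$$
The same bound holds for $\hat g$. Next apply (3) to $\Psi^g$ and $\Psi^{\hat g}$ and take expectations:
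$$
\mathbb E|\Psi_t^g(X)-\Psi_t^{\hat g}(X)|^2\le4T\Delta+\frac{8r^2}L .
$$
Combining the three bounds through $|a+b+c|^2\le3(|a|^2+|b|^2+|c|^2)$ proves the lemma. ∎

### A.2 Proof of Lemma 4.2

Fix $\sigma>0$. Put $Y=X+\sigma Z$ and $q(y)=\Pr(y+\sigma Z\in K)$. The density of $Y$ is $q/\operatorname{vol}K$, so
$$
s(\sigma)=\mathbb E\log\frac1{q(Y)} .
$$
Given $Y=y$, the point $X$ has law $N(y,\sigma^2I)$ conditioned on $K$. Let $b(y)=\mathbb E[X\mid Y=y]-y$. For every vector $\theta$, Jensen's inequality gives
$$
e^{\langle\theta,b(y)\rangle}\le\mathbb E\big[e^{\langle\theta,X-y\rangle}\mid Y=y\big]\le\frac{e^{\sigma^2|\theta|^2/2}}{q(y)} .
$$
Taking $\theta=b(y)/\sigma^2$ yields $|b(y)|^2\le2\sigma^2\log(1/q(y))$. Hence
$$
\beta:=\sigma^{-2}\,\mathbb E|b(Y)|^2\le2s(\sigma).
$$

Let $\xi=X-\mathbb E[X\mid Y]=-\sigma Z-b(Y)$. Since $b(Y)=\mathbb E[-\sigma Z\mid Y]$, we have $\mathbb E|\xi|^2=\sigma^2(d-\beta)$.

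Write $u=\Psi-\mathrm{id}$. Apply (F2) to each coordinate of $\Psi$, conditionally on $Y$, and use $\mathbb E[\xi\mid Y]=0$:
$$
\sigma^2\,\mathbb E\|D\Psi(X)\|_F^2\ \ge\ \mathbb E\big|\xi+u(X)-\mathbb E[u(X)\mid Y]\big|^2\ \ge\ \mathbb E|\xi|^2+2\,\mathbb E\langle u(X),\xi\rangle .
$$
Because $Z$ is independent of $X$,
$$
\mathbb E\langle u(X),\xi\rangle=-\mathbb E\langle u(X),b(Y)\rangle\ge-r\sigma\sqrt\beta .
$$
It follows that
$$
d-\mathbb E\|D\Psi(X)\|_F^2\le\beta+\frac{2r\sqrt\beta}\sigma\le2\beta+\frac{r^2}{\sigma^2}\le4s(\sigma)+\frac{r^2}{\sigma^2}.
$$
Optimizing over $\sigma$ proves the first claim.

For the second claim, let $\bar\Psi=(\mathrm{id}+\Psi)/2$. When $\Psi$ is $1$-Lipschitz, the parallelogram identity gives
$$
\|D\bar\Psi\|_F^2+\tfrac14\|Du\|_F^2=\tfrac12\big(d+\|D\Psi\|_F^2\big)\le d .
$$
Applying the first claim to $\bar\Psi$ yields $\mathbb E\|Du(X)\|_F^2\le16\kappa$. ∎

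### A.3 Proof of Lemma 4.3

Almost everywhere, the singular values of $D\Psi$ lie in $[2^{-L},1]$. On this interval, convexity of $-\log$ gives
$$
-\log t\le2L(1-t)\le2L(1-t^2).
$$
Summing over the singular values and applying Lemma 4.2,
$$
\mathbb E\big[-\log|\det D\Psi(X)|\big]\le8L\kappa .
$$
The integrand is nonnegative. By Markov's inequality, the set $G=\{x:|\det D\Psi(x)|\ge1/W\}$ has probability at least $1-1/L$.

Let $\tilde\Psi=\Psi$ on $G$ and $\tilde\Psi=\mathrm{id}$ elsewhere. Then $\mathbb E|\tilde\Psi(X)-\Psi(X)|\le r/L$. Since $\Psi$ is injective, the area formula gives $P(G\cap\Psi^{-1}B)\le WP(B)$ for every Borel set $B\subseteq K$. Thus
$$
\Pr(\tilde\Psi(X)\in B)\le(W+1)P(B).\qquad∎
$$

### A.4 Proof of Lemma 4.4

*Step 1: transport from the Gaussian.* For $a\ge0$, define
$$
v_a(y)=\mathbb E[X\mid aX+Z=y],\qquad A_a(y)=\operatorname{Cov}(X\mid aX+Z=y).
$$
The field $v_a$ is smooth and bounded, and $Dv_a=aA_a$. Facts (F1) and (F2) give $\|A_a\|\le\min\{R^2,a^{-2}\}$.

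Let $y_a$ be the flow of $\partial_ay_a=v_a(y_a)$, with $y_0=\mathrm{id}$. The laws of $aX+Z$ solve the continuity equation for this field. Since the field is uniformly Lipschitz, the solution is unique, so $y_a(Z)$ has the law of $aX+Z$.

Put $F=y_a/a$. Then $F$ is a diffeomorphism and $F(Z)$ has the law of $X+Z/a$. Fix $a\ge1$ so large that this law is within $\min\{1/d,\,1/(8L^2)\}$ of $P$ in total variation.

For any $a_0\in(0,a]$, Grönwall's inequality and the bound $b\|A_b\|\le1/b$ give
$$
\|DF\|\le\frac1{a_0}\exp\Big(\int_0^{a_0}b\,\|A_b(y_b)\|\,db\Big). \tag{5}
$$
Taking $a_0=1/R$ shows that $\|DF\|\le2R$ everywhere.

Now take $a_0=c/\log d\le1$, with $c$ small enough that (F3) gives $\Pr(\|A_b(y_b(Z))\|\ge2)\le d^{-10}$ for all $0<b\le a_0$. The integral in (5) is at most
$$
1+R^2\int_0^{a_0}\mathbf 1\{\|A_b(y_b)\|\ge2\}\,db .
$$
By Markov's inequality, $\|DF(Z)\|\le C\log d$ outside an event of probability $R^2d^{-10}$.

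*Step 2: polynomial approximation.* For a probe $\Psi$, define $u=(\Psi-\mathrm{id})\circ\Pi_K$ on $\mathbb R^d$. Then $|u|\le r$, and $\|Du\|_F^2\le4d$ almost everywhere. Lemma 4.2 and the choice of $a$ give
$$
\mathbb E\|Du(F(Z))\|_F^2\le16\kappa+4.
$$
Splitting according to the event in Step 1,
$$
\mathbb E\|D(u\circ F)(Z)\|_F^2\le C(16\kappa+4)\log^2d+4R^2\cdot4d\cdot R^2d^{-10}\le C\kappa\log^2d .
$$
The Hermite tail of a function $f$ above degree $q$ has squared norm at most $\mathbb E|\nabla f(Z)|^2/(q+1)$. Therefore $u\circ F$ is within $r/(8L)$, in Gaussian $L^2$, of its projection onto polynomials of degree at most
$$
q=\big\lceil CL^2\kappa\log^2d/r^2\big\rceil .
$$

These projections lie in a ball of radius $r$ in a space of dimension at most $D=d(d+1)^q$. Cover that ball by at most $(17L)^D$ balls of radius $r/(8L)$. If the projections of two probes lie in the same small ball, then
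$$
\mathbb E|u(F(Z))-u'(F(Z))|^2\le \frac{r^2}{4L^2}.
$$
Passing from the law of $F(Z)$ to $P$ adds at most $4r^2/(8L^2)$. The two probes are thus within $r/L$ in $L^2(P)$.

Choose one probe for each small ball that contains a projection. This gives $N\le(17L)^D$, which implies the stated bound. ∎

### A.5 Completing the trajectory bound

Conditionally on $X_1$, the summands defining $\hat a_j$ are independent. They have mean $a_j(g)$, because $\int(w_j-1)\,dP=0$, and they are bounded in absolute value by $2R\ell W$. Hoeffding's inequality gives
$$
\Pr\Big(\max_j|\hat a_j-a_j(g)|>\frac{\ell r}L\Big)\le2N\exp\Big(-\frac{(n-1)r^2}{8R^2W^2L^2}\Big).
$$
By Lemma 4.4 and $\log W=8L^2\kappa$, condition (1) makes this probability at most $1/L$.

Assume that the deviation event does not occur. The functionals $a_j$ vanish on constants and satisfy $|a_j(f)|\le2\sup_K|f|$. The minimum in Step 4 is therefore at most $3\ell r/L$. For $h=g-\hat g$, it follows that
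$$
|a_j(h)|\le4\ell r/L\qquad\text{for all }j.
$$

For any probe $\Psi$, Lemmas 4.3 and 4.4 provide an index $j$ with $\mathbb E|\Psi(X)-\tilde\Psi_j(X)|\le2r/L$. Moreover, $a_j(h)=\mathbb Eh(\tilde\Psi_j(X))-\mathbb Eh(X)$, and $h$ is $2\ell$-Lipschitz. Hence $\Delta\le8\ell r/L$. Lemma 4.1 now bounds the mean squared trajectory error by $168r^2/L$.

On the deviation event, the squared error is at most $4r^2$. Altogether,
$$
\mathbb E|x^k_g-x^k_{\hat g}|^2\le172r^2/L\le\varepsilon^2r^2 .
$$
The bound on the performance gap follows because $g$ is $\ell$-Lipschitz. ∎

## B. Proof of the Bounds (2) and of Corollary 3.5

Let $Y=X+\sigma Z$. For every function $V\ge0$, Gibbs' inequality gives
$$
\mathsf H(Y)\le\log\int e^{-V}+\mathbb EV(Y).
$$

**General bodies.** Take $V(y)=2d(\|y\|_K-1)_+$. Then
$$
\int e^{-V}=\operatorname{vol}K\int_0^\infty e^{-t}\Big(1+\frac t{2d}\Big)^d\,dt\le2\operatorname{vol}K .
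$$
Also $\|Y\|_K\le1+\sigma\|Z\|_K$. By (F4),
$$
s(\sigma)\le\log2+C\sigma d\log d .
$$
Choosing $\sigma^3=r^2/(d\log d)$ proves the first bound in (2).

**The cube.** Entropy is additive over independent coordinates, so it suffices to consider $I=[-\sqrt3,\sqrt3]$. Take $V(y)=\operatorname{dist}(y,I)/\sigma$. Then $\int e^{-V}=2\sqrt3+2\sigma$, and
$$
\mathbb E\operatorname{dist}(Y_1,I)\le\frac2{2\sqrt3}\int_0^\infty\mathbb E(\sigma Z_1-t)_+\,dt=\frac{\sigma^2}{4\sqrt3}.
$$
Each coordinate therefore gains entropy at most $\sigma/\sqrt3+\sigma/(4\sqrt3)\le\sigma$. So $s(\sigma)\le\sigma d$, and choosing $\sigma^3=r^2/d$ proves the second bound. ∎

**Proof of Corollary 3.5.** Let $w$ be the density from Lemma 4.3 for the probe $\Psi_T^g$. By (4),
$$
\int wg\,dP\ge\mathbb Eg(x^m_g)-\ell r\big(\sqrt{8/L}+1/L\big).
$$
Independently accept each $X_i$ with probability $w(X_i)/(W+1)$. Given that some point is accepted, the first accepted point has law $w\,dP$.

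No point is accepted with probability at most $e^{-n/(W+1)}$, which is at most $1/(2RL)$ under the stated condition on $n$. The oscillation of $g$ on $K$ is at most $2R\ell$. Hence
$$
\mathbb E\max_iz_i\ge\int wg\,dP-\ell/L.
$$
Since $r\ge1$ and $L\ge200/\varepsilon^2$, the total loss is at most $\varepsilon\ell r$. ∎

## C. Proof of Theorem 3.3

Replacing $(g,\lambda)$ by $(g/\ell,\lambda\ell)$ leaves the iterates and $r$ unchanged. We may therefore assume that $\ell=1$ and $T=r$. Set
$$
\rho=\frac r{240}\ge1,\qquad\eta=\Big(\frac{32\rho^2}d\Big)^{1/3}<0.1,\qquad\mu=\frac{10}\rho=\frac{2400}T,\qquad p=\lceil\rho^2\rceil\le\min\{2\rho^2,d\} .
$$
Let $A=[-\sqrt3+\eta,\sqrt3-\eta]^d$.

*The data stay far from $A$.* Direct integration gives
$$
\mathbb E\operatorname{dist}(X,A)^2=\frac{d\eta^3}{3\sqrt3}\le7\rho^2.
$$
The number of coordinates of $X$ with absolute value at least $\sqrt3-\eta/2$ is binomial, with mean at least $d\eta/4$. By a Chernoff bound, this number exceeds $d\eta/8$ except with probability $e^{-d\eta/32}$. When it does,
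$$
\operatorname{dist}(X,A)^2\ge d\eta^3/32=\rho^2.
$$
Since $d\eta/32\ge(rd)^{2/3}/400$, the event
$$
\mathcal E=\{\operatorname{dist}(X_i,A)\ge\rho\text{ for all }i\}
$$
has probability at least $3/4$.

*Two targets.* Write $\bar x=\frac1p\sum_{i\le p}x_i$. Define
$$
\psi_\pm(x)=\frac\rho4(1\mp\bar x),\qquad f_\pm(x)=\max\{\operatorname{dist}(x,A),\psi_\pm(x)\},
$$
and let
$$
F_\pm(x)=\min_y\Big\{f_\pm(y)+\frac\mu2|x-y|^2\Big\},\qquad g_\pm=-F_\pm .
$$
The functions $\psi_\pm$ are $\frac14$-Lipschitz and at most $0.7\rho$ on $Q$. The Moreau envelopes $F_\pm$ are nonnegative, convex, $1$-Lipschitz and $\mu$-smooth. They satisfy $f_\pm-\frac1{2\mu}\le F_\pm\le f_\pm$, and the minimizing $y$ lies within $1/\mu=\rho/10$ of $x$.

*The data do not distinguish the targets.* Suppose that $x\in Q$ and $\operatorname{dist}(x,A)\ge\rho$. On the ball of radius $\rho/5$ around $x$, the distance to $A$ is at least $0.8\rho$, while $\psi_\pm\le0.75\rho$. So $f_+=f_-$ on that ball, and $F_+=F_-$ near $x$. On $\mathcal E$, the two targets therefore produce the same values and the same gradients.

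*No design is good for both targets.* For every $x\in\mathbb R^d$,
$$
F_+(x)+F_-(x)\ge\psi_+(x)+\psi_-(x)-\frac1\mu=0.4\rho .
$$
Couple the two runs of the procedure by using the same sample points, start and internal randomness. Their outputs agree on $\mathcal E$. Since $F_\pm\ge0$, the average over the two targets of $\mathbb EF_\pm(\hat x)$ is at least $\frac34\cdot0.2\rho=0.15\rho$.

*The true search is good for both targets.* Obtain $y_\pm\in A$ from $\Pi_A(X)$ by setting its first $p$ coordinates to $\pm1$. Then $F_\pm(y_\pm)=0$, and
$$
\mathbb E|X-y_\pm|^2\le7\rho^2+8p\le23\rho^2 .
$$
We have $\lambda\mu=2400/m\le1$. The standard projected gradient bound for a convex $\mu$-smooth function $F$ states that
$$
F(x^m)-F(y)\le\frac{|x^0-y|^2}{2m\lambda}\qquad\text{for every }y\in Q
$$
(see the proof of Theorem 3.1 in Beck & Teboulle, 2009). Hence
$$
\mathbb EF_\pm(x^m_{g_\pm})\le\frac{23\rho^2}{2r}\le0.05\rho .
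$$
For at least one of the two targets, the expected shortfall is therefore at least $0.1\rho=r/2400$. ∎

## D. Proof of Theorem 5.1

We again normalize to $\ell=1$ and $T=r$. Each coordinate of $X$ satisfies $\mathbb Ee^{tX_1}\le e^{t^2/2}$. Hence $\Pr(\langle\theta,X\rangle>t)\le e^{-t^2/2}$ for every unit vector $\theta$ and $t\ge0$.

**(a)** Let $\theta=(1,\dots,1)/\sqrt d$, and define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,\mu t_+\}$. Compare the zero target with
$$
g(x)=-\chi\big(\langle\theta,x\rangle-\sqrt d\big).
$$
They give the same data with probability at least $1-ne^{-d/2}\ge1/2$. At the vertex $(\sqrt3,\dots,\sqrt3)$, their gradients differ by a unit vector. Any estimator thus errs by at least $1/2$ with probability at least $1/4$ on one of them. ∎

**(b)** Take a maximal binary linear code that contains the all-ones word and has minimum distance at least $d/4$. By maximality, the Hamming balls of radius $d/4$ around its words cover $\{0,1\}^d$. By Hoeffding's inequality, the code has at least $e^{d/8}$ words.

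Represent the code as a set $\Theta\subset\{\pm1\}^d/\sqrt d$. Then $\Theta=-\Theta$, and the points of $\Theta\cup\{0\}$ are at mutual distance at least $1$. For $S\subseteq\Theta$, define
$$
f_S(x)=\max_{v\in\operatorname{conv}(S\cup\{0\})}\Big\{\langle v,x\rangle-\frac{|v|^2}{2\mu}\Big\}.
$$
The target $-f_S$ is concave, $1$-Lipschitz and $\mu$-smooth. The gradient $v_S(x)=\nabla f_S(x)$ is the maximizer above, which is the projection of $\mu x$ onto the polytope.

Almost everywhere, $\operatorname{div}v_S$ equals $\mu$ times the dimension of the smallest face containing $v_S(x)$. Each coordinate of $v_S$ lies in $[-1/\sqrt d,1/\sqrt d]$, so integrating along coordinate lines gives $\mathbb E\operatorname{div}v_S(X)\le\sqrt d$. Thus, for each fixed $S$,
$$
\Pr\big(v_S(X)\notin S\cup\{0\}\big)\le\sqrt d/\mu\le1/8. \tag{6}
$$

Let $\theta^*$ maximize $\langle\theta,X\rangle$ over $\Theta$. Almost surely it is unique and $\langle\theta^*,X\rangle>0$. It is uniform on $\Theta$, because the sign changes given by the code preserve $P$ and act transitively on $\Theta$.

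Draw $S^+$ uniformly among the subsets containing $\theta^*$, and put $S^-=S^+\setminus\{\theta^*\}$. Choosing between $S^+$ and $S^-$ by a fair coin gives a uniform subset $S$ that is independent of $X,X_1,\dots,X_n$.

By (6), with probability at least $3/4$ we have $v_{S^\pm}(X)\in S^\pm\cup\{0\}$ for both signs. In that case $v_{S^+}(X)=\theta^*$, and so
$$
|v_{S^+}(X)-v_{S^-}(X)|\ge1.
$$

By Carathéodory's theorem, each $v_S(X_i)$ is a convex combination of at most $d+1$ points of $S\cup\{0\}$. Fix one such representation for each pair $(S,X_i)$. For uniform $S$, the point $\theta^*$ occurs in one of these $n$ representations with probability at most $n(d+1)/|\Theta|$. Conditioning on $\theta^*\in S$ at most doubles this probability, which is then at most $1/4$.

If $\theta^*$ occurs in none of the representations for $S^+$, then removing it changes no observed value. With probability at least $1/2$, the two targets therefore give identical data and have gradients at $X$ that are at least $1$ apart. Averaged over $S$, every estimator errs by at least $1/2$ with probability at least $1/4$. Some fixed $S$ attains this bound. ∎

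**(c)** Let $p=\lceil r^2\rceil\le2r^2$, and let $H$ be the convex hull of the data. Define
$$
g_\pm(x)=\pm\frac1{\sqrt p}\sum_{i\le p}x_i,\qquad\hat g_\pm(x)=\min\{g_\pm(x),\,3r-\operatorname{dist}(x,H)\}.
$$
All four functions belong to $\mathcal G_1$. Since $|g_\pm|<2.5r$ on $Q$, we have $\hat g_\pm=g_\pm$ near $H$. We also have $\hat g_+=\hat g_-$ near every point of $Q$ at distance more than $6r$ from $H$, and the common function is differentiable there.

For large $d$ and small $c$, with probability at least $9/10$ we have both $|X|^2\ge d/2$ and $\langle X_i,X/|X|\rangle\le\sqrt d/4$ for all $i$. On this event,
$$
\operatorname{dist}(X,H)\ge0.45\sqrt d>7r.
$$
The two surrogate searches then coincide, so $g_+(x^m_{\hat g_+})+g_-(x^m_{\hat g_-})=0$. In every case this sum is at most $2r$, since it vanishes at the common start.

The true search moves each of the first $p$ coordinates by $r/\sqrt p\ge0.7$, unless that coordinate reaches a face first. The expected movement per coordinate is at least $1/2$. Hence $\mathbb Eg_\pm(x^m_{g_\pm})\ge\sqrt p/2\ge r/2$. The average gap over the two signs is at least $r/2-r/10\ge r/3$. ∎

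**(d)** Choose a positive integer multiple $\omega$ of $\pi/\sqrt3$ such that $\beta=\omega/\sqrt d$ satisfies $400\le\beta r\le800$. This is possible because $r\le\sqrt d$. Put
$$
\phi(x)=\frac1d\sum_{i=1}^d\cos(\omega x_i).
$$
For $t_1=0.1$ and $t_2=0.2$, define $\chi_j$ by $\chi_j(0)=0$ and
$$
\chi_j'(t)=\max\big\{-1,\min\{1,20(t_j-t)\}\big\}.
$$
The targets $g_j=\beta^{-1}\chi_j\circ\phi$ are $1$-Lipschitz and $21\beta$-smooth.

The two targets agree wherever $\phi\le0.05$. By Hoeffding's inequality, they give identical data except with probability $ne^{-d/800}$. Every design has $|\phi-t_j|\ge0.05$ for at least one $j$, and for that $j$ it has $\chi_j(t_j)-\chi_j(\phi)\ge0.025$.

With probability $1-e^{-\Omega(d)}$, the start satisfies $|\phi(X)|\le0.05$ and has at most $0.35d$ coordinates with $\cos(\omega x_i)<-1/2$. Assume this. Take $m\ge16000$, so that $\lambda\beta\le1/20$.

In the variables $\alpha_i=\omega x_i$, a search step for $g_j$ is
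$$
\alpha_i\mapsto\alpha_i-\gamma\sin\alpha_i,\qquad\gamma=\lambda\beta\chi_j'(\phi).
$$
This map is increasing and fixes the multiples of $\pi$, so the projection is inactive.

While $-0.05\le\phi\le t_j$, we have $\lambda\beta(t_j-\phi)\le\gamma\le t_j-\phi$. Each cosine then increases by an amount between $\frac\gamma2\sin^2\alpha_i$ and $\gamma$. In particular, $\phi$ never passes $t_j$, and at most $0.35d$ cosines are ever below $-1/2$. For the remaining coordinates, $\sin^2\alpha_i\ge(1-\cos\alpha_i)/2$. Therefore
$$
\frac1d\sum_i\sin^2\alpha_i\ge\frac{(1-\phi)-0.7}2\ge0.05 .
$$
Each step thus multiplies $t_j-\phi$ by at most $1-\lambda\beta/40$. After $m$ steps,
$$
0\le t_j-\phi(x^m_{g_j})\le e^{-\beta r/40}\le e^{-10}.
$$

Since $|\phi|\le1$ and $|\chi_j'|\le1$, the exceptional starts contribute only $e^{-\Omega(d)}/\beta$. Averaged over $j$, every procedure has expected shortfall at least
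$$
\beta^{-1}\big(0.0125-e^{-10}-e^{-\Omega(d)}\big)\ge cr.\qquad∎
$$

## E. Limitation

The upper bound assumes a concave target, uniform data on a known body, a typical starting point, and at least $200/\varepsilon^2$ steps. Isotropy is a real restriction, because gradient ascent is not invariant under affine changes of coordinates. The lower bound is proved only for the cube, and we do not know whether $\kappa_K(r)$ determines the sample complexity for every body. We have not optimized the dependence on $\varepsilon$. Finding an algorithm whose running time is polynomial in this sample size remains open.
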